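\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A note on the dual kernel and the primal convergence of the primal-dual hybrid gradient algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the smooth strongly convex kernels for which the Bregman primal-dual hybrid gradient (PDHG) algorithm converges weakly in infinite-dimensional Hilbert spaces. The primal sequence converges for all solvable convex programs if and only if the inverse gradient of the primal kernel is weakly sequentially continuous, whatever the dual kernel is. For monotone inclusions with a coupling of rank at least two, it always converges if and only if both kernels have this property. The criteria are the same for the iterates and for their ergodic averages.
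\end{abstract}

\section{Introduction}

Let $\HH_1,\HH_2$ be real Hilbert spaces and $C:\HH_1\to\HH_2$ a bounded linear operator. Given maximally monotone operators $A$ on $\HH_1$ and $B$ on $\HH_2$, we study the problem
\begin{equation}\label{eq:main}
\text{find}~(x,y)\in\HH_1\times\HH_2~\text{s.t.}~-C^*y\in Ax,\quad Cx\in B^{-1}y.
\end{equation}
We call it a \emph{convex program} if $A=\partial f_1$ and $B=\partial f_2$ for proper convex lower semicontinuous $f_1,f_2$. Its solutions are then the saddle points of $f_1(x)+\ip{Cx}{y}-f_2^*(y)$.

The PDHG algorithm~\cite{cp11,cp16} with kernels $\psi_1,\psi_2$ is defined by
\begin{equation}\label{eq:pdhg}
\begin{cases}
x^{n+1}=(\nabla\psi_1+A)^{-1}\left(\nabla\psi_1(x^n)-C^*y^n\right),\\
y^{n+1}=(\nabla\psi_2+B^{-1})^{-1}\left(\nabla\psi_2(y^n)+C(2x^{n+1}-x^n)\right),
\end{cases}
\end{equation}
where the step sizes are absorbed into the kernels. Its ergodic sequences are
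\[
X^N=\frac1N\sum_{n=1}^Nx^n,\qquad Y^N=\frac1N\sum_{n=1}^Ny^n.
\]

For quadratic kernels and small enough steps, the iterates converge weakly~\cite{vu13}. In~\cite{nur23}, Nurbekyan treats general kernels by carrying the argument of~\cite{cp16} over from convex programs to monotone inclusions. He shows that the ergodic sequence is bounded and that its weak cluster points solve~\eqref{eq:main}, which leaves room for several cluster points. For convex programs, Darbon and Langlois~\cite[Proposition 3.1]{dl21} obtain a weakly convergent ergodic subsequence, and convergence of the whole sequence in finite dimensions. In~\cite{smf21}, the authors prove weak convergence of the iterates, in a Banach space setting, under hypotheses that include weak sequential continuity of both $\nabla\psi_1$ and $\nabla\psi_2$. Similar sufficient conditions are standard for Bregman methods~\cite{bbc03,bc21}.

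Often only $x$ is wanted, and $\psi_2$ is chosen to make the dual step cheap. In this note, we ask \emph{whether the choice of the dual kernel can destroy the convergence of the primal sequence}. The answer separates convex programs from monotone inclusions. Call a kernel $\psi$ \emph{regular} if $(\nabla\psi)^{-1}$ is weakly sequentially continuous. For infinite-dimensional spaces, any fixed $C\neq0$, and all kernels allowed in~\cite{nur23}, Theorem~\ref{thm:main} shows the following.
\begin{itemize}
\item $X^N$ converges weakly for all solvable convex programs if and only if $\psi_1$ is regular.
\item $(X^N,Y^N)$ converges weakly for all solvable inclusions if and only if both kernels are regular.
\item If $\operatorname{rank}C\geq2$, then $X^N$ alone converges weakly for all solvable inclusions if and only if both kernels are regular.
\end{itemize}

The necessity of regularity is an effect of the primal-dual coupling. For instance, $\|\cdot\|^2+\|\cdot\|^4$ is not regular, yet the Bregman proximal point method with this kernel always converges weakly (Proposition~\ref{prop:radial}). Our main tool is a problem on which the error passes from the primal variable to the dual one and back infinitely often, with arbitrarily small total loss.

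Slowly moving the error along an orthonormal sequence is the idea behind the examples of weak but not strong convergence in~\cite{guler91,hundal04}, and we borrow from Hundal~\cite{hundal04} the use of a cone with slightly tilted generators. See~\cite{bc20} for the Douglas--Rachford algorithm and~\cite{bt26} for recent examples involving ergodic averages. In all these examples weak convergence holds. The nonconvergent mirror descent sequence of Bolte and Pauwels~\cite{bp22} has a different origin, namely the behavior of a planar kernel near the boundary of its domain.

\section{Notation and hypotheses}

We write $z=(x,y)$, $z^n=(x^n,y^n)$, $Z^N=(X^N,Y^N)$, and view $\HH_1,\HH_2$ as subspaces of $\HH=\HH_1\times\HH_2$. Orthogonal projections are denoted by $P_V$ and normal cones by $\mathcal N_K$. A \emph{kernel} is a real-valued, continuously Fr\'echet differentiable, strongly convex function on a Hilbert space. We fix kernels $\psi_i$ on $\HH_i$ and put
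\[
\Psi(z)=\psi_1(x)+\psi_2(y)-\ip{Cx}{y},\qquad D(z,z')=\Psi(z)-\Psi(z')-\ip{\nabla\Psi(z')}{z-z'}.
\]
Our standing hypothesis is the step size condition of~\cite{nur23}: for some $\alpha>0$,
\begin{equation}\label{eq:steps}
D(z,z')\geq\alpha\|z-z'\|^2,\qquad\forall z,z'\in\HH.
\end{equation}
In particular, $\nabla\Psi$ is $2\alpha$-strongly monotone. We often use the three-point identity
\begin{equation}\label{eq:three}
D(z,z')-D(z,z'')=D(z'',z')+\ip{\nabla\Psi(z')-\nabla\Psi(z'')}{z''-z}.
\end{equation}

The gradient of a kernel $\psi$ is a bijection with a Lipschitz inverse. Hence $\psi$ is regular exactly when
\begin{equation}\label{eq:pair}
x_m\wto p,\qquad\nabla\psi(x_m)\wto u
\end{equation}
implies $u=\nabla\psi(p)$. In that case $\nabla\psi(x_m)\wto\nabla\psi(p)$ whenever $x_m\wto p$ and the gradients are bounded. Here are some examples.
\begin{itemize}
\item Kernels $\sum_j\varphi_j(x_j)$ on $\ell^2$ are regular, by coordinatewise convergence. This includes $\|x\|^2+\sum_jx_j^{2j}$, whose gradient is not weakly sequentially continuous.
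\item A radial kernel $\varphi(\|x\|)$ in infinite dimensions is regular only if $\varphi'(r)/r$ is constant. To see this, take $x_m=p+\theta w_m$ with $w_m\perp p$ orthonormal.
\item A kernel $\int_0^1\varphi(x(s))\,ds$ on $L^2(0,1)$ is regular only if $\varphi'$ is affine. To see this, let $x_m$ oscillate rapidly between two values.
\end{itemize}

\begin{lemma}\label{lma:bounded}
For $z\in\HH$ and $h\geq0$, the set $\{z':D(z,z')\leq h\}$ is bounded, and $\Psi,\nabla\Psi$ are bounded on it.
\end{lemma}
\begin{proof}
The set is bounded by~\eqref{eq:steps}. Choose $\rho>0$ such that $\Psi(z+v)\leq\Psi(z)+1$ for $\|v\|\leq\rho$. For such $v$ and for $z'$ in the set,
\[
0\leq D(z+v,z')\leq1+h-\ip{\nabla\Psi(z')}{v}.
\]
Thus $\|\nabla\Psi(z')\|\leq(1+h)/\rho$, and the bound on $\Psi$ follows from the definition of $D$.
\end{proof}

The next lemma says that a failure of regularity cannot be confined to finitely many directions. It will allow us to work with any given $C$.

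\begin{lemma}\label{lma:defect}
Assume that $\psi$ is a kernel that is not regular and $V$ is a finite-dimensional subspace. Then there is a sequence satisfying~\eqref{eq:pair} with $u-\nabla\psi(p)\notin V$.
\end{lemma}
\begin{proof}
Suppose that $u-\nabla\psi(p)\in V$ for all sequences satisfying~\eqref{eq:pair}. We fix one and prove that $u=\nabla\psi(p)$. Put $v_m=x_m-p$. The numbers $\psi(x_m)\leq\psi(p)+\ip{\nabla\psi(x_m)}{v_m}$ are bounded, and for $0\leq t<1$,
\begin{equation}\label{eq:convex}
\inf\psi\leq\psi(x+tv_m)\leq t\psi(x_m)+(1-t)\psi\Big(\frac{x-tp}{1-t}\Big).
\end{equation}
For fixed $t$, the convex functions $\psi(\cdot+tv_m)$ are therefore locally bounded, and hence locally Lipschitz, uniformly in $m$. Fix a free ultrafilter $\mathcal U$ on $\mathbb N$ and define
\[
\Delta(x,t)=\lim_{\mathcal U}\psi(x+tv_m)-\psi(x),\qquad0\leq t<1.
\]
This function is finite, continuous in $x$, and zero at $t=0$.

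The gradients $\nabla\psi(x+tv_m)$ are bounded, so our supposition gives $\ip{\nabla\psi(x+tv_m)-\nabla\psi(x)}{v}\to0$ for all $x$ and all $v\perp V$. Integrating along segments, with dominated convergence, we get $\Delta(x,t)=\Delta(P_Vx,t)$. Since $P_Vv_m\to0$, it follows that $\Delta(x+tv_m,t)\to\Delta(x,t)$. The functions $\Phi_j(x,t)=\psi(x)+j\Delta(x,t)$ thus satisfy
\[
\Phi_{j+1}(x,t)=\lim_{\mathcal U}\Phi_j(x+tv_m,t),\qquad j\geq0.
\]
By induction they are jointly convex, and so is $\Delta=\lim_j\Phi_j/j$. For $0<t<t'<1$, convexity and $\Delta(\cdot,0)=0$ give $\Delta(x,t)\leq(t/t')\Delta(0,t')$. So $\Delta(\cdot,t)$ is convex and bounded above, hence constant.

Finally, the gradient inequality at $x_m$ and~\eqref{eq:convex} at $x=p$ yield
\[
\psi(x+tv_m)-\psi(p+tv_m)\geq\ip{\nabla\psi(x_m)}{x-p}-(1-t)\big[\psi(p)-\psi(x_m)+\ip{\nabla\psi(x_m)}{v_m}\big].
\]
The bracket is bounded. Taking the limit along $\mathcal U$ and then letting $t\to1$, we obtain $\psi(x)-\psi(p)\geq\ip{u}{x-p}$ for all $x$. Hence $u=\nabla\psi(p)$, and $\psi$ is regular, a contradiction.
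\end{proof}

\section{The algorithm and its weak cluster points}

The steps in~\eqref{eq:pdhg} exist by~\cite[Lemma 1]{nur23} and are unique by strong monotonicity. The solutions of~\eqref{eq:main} are the zeros of
\[
Mz=(Ax+C^*y)\times(B^{-1}y-Cx).
\]
As the sum of a maximally monotone operator and a bounded skew-adjoint one, $M$ is maximally monotone. Following~\cite{hy12,jv23}, we rewrite~\eqref{eq:pdhg} as
\begin{equation}\label{eq:ppa}
\nabla\Psi(z^n)-\nabla\Psi(z^{n+1})\in Mz^{n+1}.
\end{equation}
The next lemma is the usual Bregman monotonicity argument~\cite{bbc03}, arranged so that uniform continuity of the gradients is not needed.

\begin{lemma}\label{lma:cluster}
Assume that~\eqref{eq:main} has a solution. Then $z^n$, $\nabla\psi_1(x^n)$, $\nabla\psi_2(y^n)$ are bounded, and every weak cluster point of $\{z^n\}$ is a solution. For any solutions $z,z'$, the sequence $D(z,z^n)$ is nonincreasing and $\ip{\nabla\Psi(z^n)}{z-z'}$ converges.
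\end{lemma}
\begin{proof}
For $v\in Mz$, monotonicity,~\eqref{eq:three} and~\eqref{eq:ppa} give
\begin{equation}\label{eq:fejer}
D(z,z^n)-D(z,z^{n+1})\geq D(z^{n+1},z^n)+\ip{v}{z^{n+1}-z}.
\end{equation}
Taking a solution $z$ and $v=0$ shows that $D(z,z^n)$ is nonincreasing and $z^{n+1}-z^n\to0$. The last assertion follows by considering $D(z,z^n)-D(z',z^n)$. Lemma~\ref{lma:bounded} gives the stated bounds, and also $\sup_nD(z,z^n)<\infty$ for every $z\in\HH$.

If $z^{n_k}\wto\bar z$, then $z^{n_k+j}\wto\bar z$ for each $j$. Summing~\eqref{eq:fejer} over $n_k\leq n<n_k+T$ and letting $k\to\infty$, we get $T\ip{v}{\bar z-z}\leq\sup_nD(z,z^n)$ for every $T$. Hence $\ip{v}{z-\bar z}\geq0$ on the graph of $M$, and $0\in M\bar z$ by maximality.
\end{proof}

When only one of the spaces is infinite-dimensional, convergence does not require regularity. The case $\HH_2=\{0\}$ below is the Bregman proximal point method.

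\begin{proposition}\label{prop:radial}
Assume that $\dim\HH_1=\infty$, $\dim\HH_2<\infty$, $\psi_1$ is radial, and~\eqref{eq:main} has a solution. Then $\{z^n\}$ converges weakly.
\end{proposition}
\begin{proof}
Let $z=(x,y)$ and $z'=(x',y')$ be weak limits of subsequences along which $\|x^n\|$ tends to $\rho$ and $\rho'$, respectively. Choose a unit vector $w\in\ker C$ orthogonal to $x,x'$, and $\theta,\theta'\geq0$ with $\|x+\theta w\|=\rho$ and $\|x'+\theta'w\|=\rho'$. Put $\hat z=z+\theta w$ and $\hat z'=z'+\theta'w$.

Let $\zeta\in\{z,z'\}$. Since $\psi_1$ is radial and $\dim\HH_2<\infty$, the limits of $D(\zeta,z^n)$ along the two subsequences are $D(\zeta,\hat z)$ and $D(\zeta,\hat z')$. They coincide by Lemma~\ref{lma:cluster}. With $\beta=\ip{\nabla\Psi(\hat z')-\nabla\Psi(\hat z)}{w}$, identity~\eqref{eq:three} gives
\[
0=D(\hat z,\hat z')+\theta\beta,\qquad0=D(\hat z',\hat z)-\theta'\beta.
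\]
Whatever the sign of $\beta$, one of these equations forces $\hat z=\hat z'$, and so $z=z'$.
\end{proof}

\section{Exchanging the primal and dual errors}

In this section both spaces are infinite-dimensional. A \emph{frame} consists of a bounded skew-adjoint operator $S$ on $\HH_2$, a finite-dimensional subspace $L=L_1\times L_2\subset\HH$, and unit vectors $\xi_i\in\HH_i$ such that
\[
J\xi_1\perp L,\quad J\xi_2\perp L,\quad\kappa:=|\ip{C\xi_1}{\xi_2}|>0,\qquad\text{where }J(x,y)=(C^*y,Sy-Cx).
\]
The operator $J$ is skew-adjoint. We put $E=\{\ell\in L:J\ell\perp L\}$.

A \emph{conic problem} for this frame is an instance of~\eqref{eq:main} with
\[
Mz=\gamma+J(z-q)+\mathcal N_K(z-q),
\]
where $\gamma,q\in\HH$ and $K=K_1\times K_2$ is a closed convex cone. Explicitly,
\begin{equation}\label{eq:AB}
Ax=\gamma_1-C^*q_2+\mathcal N_{K_1}(x-q_1),\qquad B^{-1}y=\gamma_2+Cq_1+S(y-q_2)+\mathcal N_{K_2}(y-q_2).
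\end{equation}
Both operators are maximally monotone. For $S=0$ they are subdifferentials, and~\eqref{eq:main} is a conic linear program.

We say that $K^m\to K$ in the sense of Mosco~\cite{mosco69} if every point of $K$ is a norm limit of points of $K^m$, and every weak cluster point of a sequence of points of $K^m$ lies in $K$. We need the following standard stability property.

\begin{lemma}\label{lma:stable}
Fix $J$, $z^0$ and $q=0$. If $K^m\to K$ in the sense of Mosco and $\gamma^m\to\gamma$, then for each $n$ the $n$th iterate for $(K^m,\gamma^m)$ converges in norm to the $n$th iterate for $(K,\gamma)$.
\end{lemma}
\begin{proof}
Let $G=\nabla\Psi+J$. By induction on $n$, it suffices to show that $z_m\to z$ whenever $u_m\to u$, $u_m-Gz_m\in\mathcal N_{K^m}(z_m)$ and $u-Gz\in\mathcal N_K(z)$. Choose $z_m'\in K^m$ with $z_m'\to z$. Then
\[
2\alpha\|z_m'-z_m\|^2\leq\ip{Gz_m'-Gz_m}{z_m'-z_m}\leq\ip{Gz_m'-u_m}{z_m'-z_m}.
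\]
Thus $\{z_m\}$ is bounded. Along any subsequence with a weak limit $\bar z$, we have $\bar z\in K$, and the right side tends to $\ip{u-Gz}{\bar z-z}\leq0$.
\end{proof}

Write $[k]=1$ for odd $k$ and $[k]=2$ for even $k$.

\begin{proposition}\label{prop:exchange}
Fix a frame, $q\in\HH$, numbers $0<\varepsilon<h$, and weakly null sequences of unit vectors $\{g^i_m\}_m\subset\HH_i$, $i=1,2$. There are a conic problem with solution set $q+E$, an initial point, increasing sequences of integers $N_k,m_k$, and points
\[
p_k=q+\ell_k+t_kd_k,\qquad\ell_k\in E,\quad t_k\geq0,\quad d_k\in\HH_{[k]},
\]
such that $\ell_k,t_k$ are bounded and
\begin{gather}
\|z^{N_k}-p_k\|+\|Z^{N_k}-p_k\|+\|d_k-g^{[k]}_{m_k}\|\to0,\label{eq:track}\\
\nabla\Psi(p_k)-\nabla\Psi(q)\perp E,\qquad h-\varepsilon<D(q,p_k)\leq h.\label{eq:invariants}
\end{gather}
\end{proposition}
\begin{proof}
Replacing $\Psi$ by $D(q+\cdot,q)$, we may assume that $q=0$ and $\nabla\Psi(0)=0$.

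\medskip\noindent\emph{Step 1: the problems.} Choose recursively unit vectors $v_j\in\HH_{[j]}$ orthogonal to $U_j+JU_j$, where
\[
U_j=L+\operatorname{span}\{\xi_1,\xi_2,v_1,\dots,v_{j-1}\}.
\]
Since the $g^i_m$ are weakly null, we can do so with $v_j$ within $1/j$ of some $g^{[j]}_m$, the index $m$ increasing with $j$.

We will select a subsequence $w_k\in\HH_{[k]}$ of $\{v_j\}$ and numbers $a_k\neq0$, and put
\[
d_k=w_k+a_k\xi_{[k]},\qquad c_k=\ip{Jd_{k+1}}{d_k}.
\]
Then $Jd_k\perp L$. Moreover, $\ip{Jd_l}{d_j}=a_la_j\ip{J\xi_{[l]}}{\xi_{[j]}}$ vanishes if $l-j$ is even and has modulus $\kappa|a_la_j|$ otherwise. With $R=1+2\sqrt{h/\alpha}$, we require
\begin{equation}\label{eq:small}
|a_k|\leq2^{-k},\qquad0<c_k\leq1,\qquad\kappa R|a_l|\leq\tfrac12c_j^2\quad\text{for }j\leq l-3.
\end{equation}
These conditions hold if each new $a_l$ has the right sign and is small enough.

For $1\leq k\leq\infty$, let $(\mathrm P_k)$ be the conic problem with
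\[
K^k=\Big\{\ell+\sum_{j\leq k}s_jd_j:\ \ell\in L,\ s_j\geq0,\ \sum_js_j^2<\infty\Big\},\qquad\gamma^k=\sum_{j<k}c_j^2w_j.
\]
For $z\in K^k$ we have $s_j=\ip{z}{w_j}$ and $\|\ell\|\leq2\|z\|$. In particular $K^k$ is closed. It is a product because $L$ is a product and each $d_j$ lies in one factor.

A point $z\in K^k$ solves $(\mathrm P_k)$ exactly when $\ip{\gamma^k+Jz}{\cdot}$ is nonnegative on $K^k$ and zero at $z$. This forces $\ip{\gamma^k}{z}=0$ and $J\ell\perp L$. Also, $JE\perp K^k$. Hence the solution set contains $E$, lies in $E+\R_+d_k$ for finite $k$, and equals $E$ for $k=\infty$.

Take $w_1=v_1$ and $a_1=1/2$. The minimizer $p(t)$ of $\Psi$ on $E+td_1$ depends continuously on $t\geq0$, with $p(0)=0$ and $D(0,p(t))\geq\alpha t^2$. Choose $z^0=p(t)$ with $D(0,z^0)=h$. This point solves $(\mathrm P_1)$, and $\nabla\Psi(z^0)\perp E$. Let $z_k^n$ and $Z_k^N$ be the iterates and averages for $(\mathrm P_k)$ started at $z^0$. Testing~\eqref{eq:ppa} against $E$ and using Lemma~\ref{lma:cluster}, we find
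\begin{equation}\label{eq:conserved}
\nabla\Psi(z_k^n)\perp E,\qquad D(0,z_k^n)\leq h.
\end{equation}
So all iterates have $\|\ell\|\leq R$ and $s_j\leq R$. For finite $k$ they lie in a finite-dimensional space, and thus have a norm cluster point $p_k$, which is a solution. As $D(p_k,z_k^n)$ is nonincreasing, $z_k^n\to p_k=\ell_k+t_kd_k$. The task is to keep $D(0,p_k)$ above $h-\varepsilon$.

\medskip\noindent\emph{Step 2: one exchange loses little.} Fix $w_1,\dots,w_{k+1}$ and $a_1,\dots,a_k$, and let $a_{k+1}\to0$ subject to~\eqref{eq:small}, so that $c=c_k\to0$. In this step we write $z^n=z^n_{k+1}$ and $\gamma=\gamma^{k+1}$, and denote by $s^n,t^n$ the coefficients of $d_k,d_{k+1}$ in $z^n$. Set
\begin{gather*}
F=\{\ell+sd_k+td_{k+1}:\ \ell\in E,\ \|\ell\|\leq R,\ s,t\in[0,R]\},\\
W_n=\min_{z\in F}D(z,z^n),\qquad\Lambda_n=D(0,z^n)-D(0,z^{n+1}).
\end{gather*}
We claim that for every $N$,
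\begin{equation}\label{eq:loss}
\sum_{n\geq N}\Lambda_n\leq2W_N+o(1)\qquad\text{as }c\to0.
\end{equation}

By~\eqref{eq:ppa}, $\nabla\Psi(z^n)-\nabla\Psi(z^{n+1})=\gamma+Jz^{n+1}+\nu$, where $\ip{\nu}{\cdot}$ is nonpositive on $K^{k+1}$ and zero at $z^{n+1}$. So~\eqref{eq:three} gives
\begin{equation}\label{eq:Lambda}
\Lambda_n=D(z^{n+1},z^n)+\ip{\gamma}{z^{n+1}},
\end{equation}
and, for $z\in K^{k+1}$,
\[
D(z,z^n)-D(z,z^{n+1})\geq\Lambda_n+\ip{Jz}{z^{n+1}}-\ip{\gamma}{z}.
\]
Let $z=\ell+sd_k+td_{k+1}\in F$. Then $Jz\perp L$, $\ip{Jz}{d_k}=ct$ and $\ip{Jz}{d_{k+1}}=-cs$. For $j<k$ we have $\ip{Jz}{d_j}\geq-c_j^2/2$. Indeed, for $j=k-1$ this product equals $sc_{k-1}\geq0$, and for smaller $j$ we use~\eqref{eq:small}. Together with~\eqref{eq:Lambda}, this gives the key estimate
\begin{equation}\label{eq:key}
D(z,z^n)-D(z,z^{n+1})\geq\tfrac12\Lambda_n+c(ts^{n+1}-st^{n+1})-c^2s,\qquad\forall z\in F.
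\end{equation}
Taking for $z$ a minimizer in the definition of $W_n$, we first get
\begin{equation}\label{eq:crude}
W_{n+1}\leq D(z,z^{n+1})\leq W_n-\tfrac12\Lambda_n+2cR^2.
\end{equation}
Thus $\alpha\|z^{n+1}-z\|^2\leq W_n+2cR^2$. Since $|ts^{n+1}-st^{n+1}|\leq2R\|z^{n+1}-z\|$, a second use of~\eqref{eq:key} yields
\begin{equation}\label{eq:fine}
W_{n+1}\leq W_n-\tfrac12\Lambda_n+2cR\sqrt{(W_n+2cR^2)/\alpha}+c^2R.
\end{equation}

The set $F$ and all iterates lie in the closed ball of radius $5R$ in $L+\operatorname{span}\{\xi_1,\xi_2,w_1,\dots,w_{k+1}\}$. This ball is compact and independent of $c$. On it, $\nabla\Psi$ is uniformly continuous, and $D(z,z')\leq\Gamma\min\{1,\|z-z'\|\}$ for some constant $\Gamma$.

Fix $\delta\in(0,1)$. There is $\theta>0$, independent of $c$ and $n$, such that
\begin{equation}\label{eq:theta}
\Lambda_n\leq\theta\quad\Longrightarrow\quad W_{n+1}\leq\delta^4.
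\end{equation}
Indeed, by~\eqref{eq:Lambda} we have $\alpha\|z^{n+1}-z^n\|^2\leq\Lambda_n$, and for $j<k$ the coefficient of $d_j$ in $z^{n+1}$ is at most $\Lambda_n/c_j^2$. The $L$-component $\ell$ of $z^{n+1}$ satisfies
\[
P_LJ\ell=P_L\big(\nabla\Psi(z^n)-\nabla\Psi(z^{n+1})\big),
\]
and $E$ is the null space of $P_LJ$ on the finite-dimensional space $L$. So the distance from $z^{n+1}$ to $P_E\ell+s^{n+1}d_k+t^{n+1}d_{k+1}\in F$ tends to zero with $\Lambda_n$, uniformly in $c$ and $n$. This proves~\eqref{eq:theta}.

Now let $2cR^2\leq\min\{\theta/2,\delta^4\}$. By~\eqref{eq:crude} and~\eqref{eq:theta}, $W_{n+1}\leq\max\{W_n,\delta^4\}$ for all $n$. Since $\sum_n\Lambda_n\leq h$, there is $N'\in(N,N+\lceil h/\theta\rceil]$ with $\Lambda_{N'-1}\leq\theta$, and then
\[
W_n\leq\delta^4,\qquad\forall n\geq N'.
\]
Next,~\eqref{eq:key} with $z=d_{k+1}$ gives $c\sum_{n\geq1}s^n\leq\Gamma$. Hence there is $N''\in(N',N'+\lceil1/(c\delta)\rceil]$ with $s^{N''}\leq\Gamma\delta$. Summing~\eqref{eq:crude} over $N\leq n<N'$ and~\eqref{eq:fine} over $N'\leq n<N''$, we obtain
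\[
\frac12\sum_{N\leq n<N''}\Lambda_n\leq W_N+2cR^2\lceil h/\theta\rceil+(\delta^{-1}+c)\big(2R\delta^2\sqrt{2/\alpha}+cR\big).
\]
For the remaining terms, take a minimizer in the definition of $W_{N''}$ and delete its $d_k$-term. The resulting point $\bar z\in F$ satisfies $\|\bar z-z^{N''}\|\leq3\delta^2/\sqrt\alpha+2\Gamma\delta$. It has $s=0$, so~\eqref{eq:key} gives
\[
\frac12\sum_{n\geq N''}\Lambda_n\leq D(\bar z,z^{N''})\leq\Gamma\big(3\delta^2/\sqrt\alpha+2\Gamma\delta\big).
\]
Adding the last two estimates and letting first $c\to0$ and then $\delta\to0$ proves~\eqref{eq:loss}.

\medskip\noindent\emph{Step 3: the induction.} Assume that $(\mathrm P_k)$ has been chosen with $D(0,p_k)>h-\varepsilon$, as is the case for $k=1$. The function $\chi(z)=D(0,z)-2D(p_k,z)$ is continuous, and $\chi(p_k)>h-\varepsilon$. So we can choose $N_k>N_{k-1}$, where $N_0=0$, and $0<\eta_k\leq2^{-k}$ such that
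\begin{equation}\label{eq:wait}
\|z_k^{N_k}-p_k\|+\|Z_k^{N_k}-p_k\|\leq2^{-k}
\end{equation}
and $\chi>h-\varepsilon+\eta_k$ on the closed ball of radius $\eta_k$ around $z_k^{N_k}$.

As $j\to\infty$ with $[j]=[k+1]$ and $a\to0$, the cones $K^k+\R_+(v_j+a\xi_{[k+1]})$ converge to $K^k$ in the sense of Mosco. Indeed, they contain $K^k$, and along a bounded sequence of their points the added term is weakly null. The corresponding vectors $\gamma^{k+1}$ tend to $\gamma^k$. By Lemma~\ref{lma:stable}, we can fix $w_{k+1}=v_j$, with $j$ large, so that for all sufficiently small $a_{k+1}$,
\begin{equation}\label{eq:close}
\max_{n\leq N_k}\|z_{k+1}^n-z_k^n\|\leq\eta_k.
\end{equation}
Since $p_k\in F$, estimate~\eqref{eq:loss} gives
\[
D(0,p_{k+1})=D(0,z_{k+1}^{N_k})-\sum_{n\geq N_k}\Lambda_n\geq\chi(z_{k+1}^{N_k})-o(1)>h-\varepsilon
\]
once $a_{k+1}$ is small enough. This completes the induction.

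Finally, $K^k\to K^\infty$ in the sense of Mosco and $\gamma^k\to\gamma^\infty$. Lemma~\ref{lma:stable} and~\eqref{eq:close} give $\|z_\infty^n-z_k^n\|\leq2^{1-k}$ for $n\leq N_k$. Thus $(\mathrm P_\infty)$ satisfies~\eqref{eq:track}, by~\eqref{eq:wait} and the choice of the $v_j$. The rest of~\eqref{eq:invariants} follows from~\eqref{eq:conserved}.
\end{proof}

The proposition has content for quadratic kernels too. With $S=0$, $L=\{0\}$ and $q=0$, it gives for every $C\neq0$ a conic linear program with the unique solution $0$ on which
\[
\liminf\|x^n\|=\liminf\|y^n\|=0,\qquad\limsup\|x^n\|>0,\qquad\limsup\|y^n\|>0,
\]
and likewise for the averages. If a kernel is not regular, this oscillation of norms turns into an oscillation of weak cluster points.

\begin{lemma}\label{lma:two}
Consider a frame with $E=\R e$, $e=(e_1,e_2)$, and let $\{i,i'\}=\{1,2\}$. Assume that
\begin{enumerate}
\item[(a)] some sequence $\{x_m\}\subset\HH_i$ satisfies~\eqref{eq:pair} for $\psi_i$, with $\ip{u-\nabla\psi_i(p)}{e_i}\neq0$;
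\item[(b)] $e_{i'}=0$ or $\psi_{i'}$ is regular.
\end{enumerate}
Then there are a conic problem, whose solution set is a line parallel to $e$, and an initial point such that both $\{z^n\}$ and $\{Z^N\}$ have two distinct weak cluster points on this line.
\end{lemma}
\begin{proof}
View $x_m,p$ as points of $\HH$. Then $\nabla\Psi(x_m)\wto U:=\nabla\Psi(p)+u-\nabla\psi_i(p)$. By continuity and strong monotonicity, there is $q\in p+\R e$ with $\ip{\nabla\Psi(q)-U}{e}=0$. By (a), $q\neq p$, and no subsequence of $\{x_m\}$ converges in norm. Passing to a subsequence, we may assume that
\[
\rho_m=\|x_m-p\|\to\rho>0,\qquad D(q,x_m)\to h,\qquad\alpha\|p-q\|^2\leq h<\infty,
\]
with all $\rho_m>0$. Apply Proposition~\ref{prop:exchange} with these $q$ and $h$, with $\varepsilon=\alpha\|p-q\|^2/4$, with $g_m^i=(x_m-p)/\rho_m$, and with any orthonormal sequence in $\HH_{i'}$. By~\eqref{eq:track}, the weak cluster points of $\{p_k\}$ lie on $q+\R e$ and are weak cluster points of both $\{z^n\}$ and $\{Z^N\}$.

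First, let $p_k\wto\bar p$ along a subsequence with $[k]=i'$. The $\HH_i$-components converge in norm, and the gradients are bounded by Lemma~\ref{lma:bounded}. So (b) implies $\ip{\nabla\Psi(p_k)}{e}\to\ip{\nabla\Psi(\bar p)}{e}$. Then~\eqref{eq:invariants} gives $\ip{\nabla\Psi(\bar p)-\nabla\Psi(q)}{e}=0$, and hence $\bar p=q$.

Next, consider $k$ with $[k]=i$, and write $m=m_k$. The vectors $G_k=\nabla\Psi(p_k)-\nabla\Psi(x_m)$ are bounded, and $\ip{G_k}{e}\to0$. With $\beta_k=\ip{G_k}{g^i_m}$, identity~\eqref{eq:three} gives
\begin{align*}
D(q,p_k)-D(q,x_m)&=D(x_m,p_k)+\rho_m\beta_k+o(1),\\
D(q,x_m)-D(q,p_k)&=D(p_k,x_m)-t_k\beta_k+o(1).
\end{align*}
Both left sides are at most $\varepsilon+o(1)$. Using the first line when $\beta_k\geq0$ and the second otherwise, we get $\limsup\alpha\|p_k-x_{m_k}\|^2\leq\varepsilon$. Every weak cluster point of these $p_k$ is therefore within $\|p-q\|/2$ of $p$, and so differs from $q$.
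\end{proof}

\section{The convergence criteria}

The spaces, the kernels and $C$ are fixed. We say that a sequence generated by~\eqref{eq:pdhg} \emph{always converges} on a class of problems if it converges weakly for every solvable problem~\eqref{eq:main} in that class and every initial point.

\begin{theorem}\label{thm:main}
Assume that $\HH_1,\HH_2$ are infinite-dimensional, $C\neq0$, and~\eqref{eq:steps} holds.
\begin{enumerate}
\item[(i)] On convex programs, $\{X^N\}$ always converges if and only if $\psi_1$ is regular, and $\{Y^N\}$ always converges if and only if $\psi_2$ is regular. The same holds on conic linear programs.
\item[(ii)] On monotone inclusions, $\{(X^N,Y^N)\}$ always converges if and only if $\psi_1$ and $\psi_2$ are regular.
\item[(iii)] If $\operatorname{rank}C\geq2$, then on monotone inclusions $\{X^N\}$ always converges if and only if $\psi_1$ and $\psi_2$ are regular.
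\end{enumerate}
Each statement also holds with the iterates in place of the ergodic sequences.
\end{theorem}
\begin{proof}
\emph{Sufficiency.} It is enough to treat the iterates, for which we use Opial's classical argument. Let $z=(x,y)$ and $z'=(x',y')$ be weak cluster points of $\{z^n\}$. By Lemma~\ref{lma:cluster}, they are solutions, the gradients are bounded, and $\ip{\nabla\Psi(z^n)}{z-z'}$ converges. If both kernels are regular, computing the limit along the two subsequences gives $\ip{\nabla\Psi(z)-\nabla\Psi(z')}{z-z'}=0$. Hence $z=z'$, which settles (ii) and (iii).

For a convex program the saddle points form a product set, so $(x',y)$ is a solution too. Therefore $\ip{\nabla\psi_1(x^n)-C^*y^n}{x-x'}$ converges. If $\psi_1$ is regular, this gives
\[
\ip{\nabla\psi_1(x)-\nabla\psi_1(x')}{x-x'}=\ip{C(x-x')}{y-y'}\leq0,
\]
where the inequality is the monotonicity of $A$. Hence $x=x'$. If $\psi_2$ is regular, the solution $(x,y')$ gives in the same way $\ip{\nabla\psi_2(y)-\nabla\psi_2(y')}{y-y'}=\ip{C(x-x')}{y-y'}\leq0$, and $y=y'$.

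\medskip\noindent\emph{Necessity in (i) and (ii).} Suppose that $\psi_i$ is not regular. Choose unit vectors with $\ip{C\xi_1}{\xi_2}\neq0$. Apply Lemma~\ref{lma:defect} to $\psi_i$, with $V=\R C^*\xi_2$ if $i=1$ and $V=\R C\xi_1$ if $i=2$. We obtain a sequence satisfying~\eqref{eq:pair} and a vector $e\in\HH_i$ with $e\perp V$ and $\ip{u-\nabla\psi_i(p)}{e}\neq0$. Then $S=0$, $L=\R e$ and $\xi_1,\xi_2$ form a frame with $E=\R e$. Lemma~\ref{lma:two} provides a solvable conic linear program on which the $\HH_i$-components of $z^n$ and $Z^N$ do not converge weakly.

\medskip\noindent\emph{Necessity in (iii).} By (i), we may assume that $\psi_1$ is regular and $\psi_2$ is not. Since $\operatorname{rank}C\geq2$, there are unit vectors $\xi_1,e_1\in\HH_1$ such that $C\xi_1$ and $b=Ce_1$ are nonzero and orthogonal. Put $\xi_2=C\xi_1/\|C\xi_1\|$. Lemma~\ref{lma:defect}, applied to $\psi_2$ and $V=\operatorname{span}\{\xi_2,b\}$, gives a sequence satisfying~\eqref{eq:pair} and a unit vector $e_2\perp V$ in $\HH_2$ with $\ip{u-\nabla\psi_2(p)}{e_2}\neq0$. Define
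\[
Sy=\ip{y}{e_2}b-\ip{y}{b}e_2,\qquad L=\R e_1\times\operatorname{span}\{e_2,b\}.
\]
Both $J\xi_1=(0,-C\xi_1)$ and $J\xi_2=(C^*\xi_2,0)$ are orthogonal to $L$, so we have a frame. For $\ell=(\lambda e_1,\mu e_2+\nu b)$,
\[
\ip{J\ell}{e_1}=\nu\|b\|^2,\qquad\ip{J\ell}{e_2}=-\nu\|b\|^2,\qquad\ip{J\ell}{b}=(\mu-\lambda)\|b\|^2.
\]
Hence $E=\R(e_1,e_2)$. Lemma~\ref{lma:two} provides two weak cluster points that differ by a nonzero multiple of $(e_1,e_2)$. Since $e_1\neq0$, neither $\{x^n\}$ nor $\{X^N\}$ converges weakly.
\end{proof}

As an illustration, let $\operatorname{rank}C\geq2$, $\tau\sigma\|C\|^2<1$, $\epsilon>0$, and
\[
\psi_1(x)=\frac{\|x\|^2}{2\tau},\qquad\psi_2(y)=\frac{\|y\|^2}{2\sigma}+\epsilon\sqrt{1+\|y\|^2}.
\]
Condition~\eqref{eq:steps} holds, and both gradients are Lipschitz. The proximal point method with either kernel always converges weakly, and the primal PDHG sequence always converges on convex programs. Yet for every $\epsilon>0$ the primal ergodic sequence fails to converge weakly on some solvable inclusion. By~\eqref{eq:AB}, in this inclusion $A$ is a subdifferential, and $B^{-1}$ differs from a subdifferential by a skew-adjoint operator of rank two.

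The difference between (i) and (iii) rests on the known fact that the solution set of~\eqref{eq:main} need not be a product for general monotone operators~\cite{bbhm12}. Our proof of (iii) uses one direction in the range of $C$ to exchange the errors and a second one to tie $x$ to $y$. We do not know whether (iii) also holds when $C$ has rank one.

\end{document}
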